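# A Square-Root Law for the Generative–Discriminative Trade-off with Incomplete Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model predicts from incomplete features by integrating out the missing ones. Training it for prediction, as Miyaguchi et al. (2022) propose, gives up some of its fit to the features. We determine how much must be given up. For continuous features and any missingness mechanism, a latent variable model that ignores the mechanism can come within $\varepsilon$ of the Bayes cross entropy. The cost in feature log-likelihood is at most a constant plus a multiple of the standard deviation of the number of missing features. If $d$ features are missing independently at rate $p$, the worst-case cost is $(\beta(\varepsilon)+o(1))\sqrt{p(1-p)d}$ nats, with $\beta$ explicit. The proof characterizes all limits of marginal densities, using secret sharing in the low-order digits of the features. For fixed-depth ReLU predictors, the construction has polynomial size and tractable posteriors. The same cost determines how many decoder calls a valid black-box bound needs, and how many features can be dropped without changing the prediction.

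## 1 Introduction

We study prediction of a label $y$ from an incomplete input $u=(S,x_S)$, where $S\subseteq[d]$ is the set of observed features. The pattern $S$ is often informative. In a hospital record, for example, the choice of tests says something about the patient beyond their results.

The generative approach fits one joint density $q(x,y)$ and predicts with $q(y|x_S)$. All $2^d$ patterns share that density, which should make the prediction stable when features are lost. However, the prediction disregards the reason why they are missing.

The discriminative approach fits a function of $u$ directly. It can use the pattern freely, but nothing ties its predictions for different patterns together.

Miyaguchi et al. (2022) combine the two by maximizing the conditional likelihood of a flexible generative model. They call this *discriminative inference with incomplete features for generative models* (DIG). They seek discriminative accuracy, generative robustness and a black-box variational bound at once, and their experiments are encouraging. Whether these aims are compatible has remained unclear.

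We answer this through the *price*: the feature log-likelihood that a model must give up to predict almost optimally.

- **The price is small.** Under every mechanism it is $O(1+\mathrm{sd}(|S|))$. If the number of missing features is fixed, it is at most $\ln K$ for $K$ classes, whatever the dimension and the accuracy (Theorem 4).
- **Its worst case is explicit.** For independent missingness it is $\Theta(\sqrt d)$, and we find the leading constant at every accuracy (Theorem 5). Hybrid objectives therefore change behavior when the generative weight is of order $d^{-1/2}$ (Corollary 6).
- **The construction is efficient** for fixed-depth ReLU predictors, and its variational gap is zero (Theorem 7).
- **The price governs the other two aims.** Any valid black-box bound needs a number of decoder calls exponential in the price (Theorem 8). A feature misfit of $B$ nats guarantees stability under deletion of about $\sqrt d/(1+B)$ random features, and no more (Theorem 9).

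Thus the trade-off disappears when likelihood is measured per feature. In the worst case, however, the $\sqrt d$ nats that are lost take both robustness and black-box certification with them.

Section 2 sets up the problem. Section 3 presents the main results and Section 4 their consequences. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminary

We first define the models and objectives, and then the price.

### 2.1 DIG Formulation

**Data.** Labels lie in $[K]$ with $K\ge2$, and features lie in $[0,1]$. Real features can be mapped there coordinatewise. A *data law* $P$ is a law of $(S,x_S,y)$ under which $x_S$ has a density $P(x_S|S)$ given $S$. The pattern may depend on the label and on unobserved values.

**Generative model.** A *model* is a latent variable model with marginals

$$q(x_S,y)=\int_0^1 q(y|z)\prod_{j\in S}q(x_j|z)\,dz. \tag{1}$$

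This is the missing-completely-at-random model of Miyaguchi et al. (2022, Equation 5) with an unrestricted decoder. The uniform prior loses no generality. The class is closed under mixtures and contains all histograms. The prediction is $q(y|x_S)=q(x_S,y)/q(x_S)$, taken to be $1/K$ where $q(x_S)=0$.

**Objectives.** The *excess cross entropy* and the *misfit* are

$$\mathcal E(q)=\mathbb E_P\ln\frac{P(y|u)}{q(y|x_S)},\qquad \mathcal M(q)=\mathbb E_P\ln\frac{P(x_S|S)}{q(x_S)}.$$

We assume $\mathcal M^*=\inf_q\mathcal M(q)<\infty$, which holds for bounded data densities, and put $\mathcal G(q)=\mathcal M(q)-\mathcal M^*$. DIG minimizes $\mathcal E$, generative training minimizes $\mathcal E+\mathcal G$, and hybrid training minimizes $\mathcal E+\lambda\mathcal G$.

### 2.2 The Price of Accurate Prediction

For $0<\varepsilon<\ln K$, the *price* is

$$B_P(\varepsilon)=\inf\{\mathcal G(q):\mathcal E(q)\le\varepsilon\}.$$

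It vanishes if $S$ is independent of $(x,y)$ and the true density has the form (1).

**Challenge: one density for all patterns.** With informative missingness, the Bayes predictor $P(y|u)$ can consist of $2^d$ unrelated functions. A model must produce all of them from one density. The direct way is to store the pattern in the latent variable and pay for its entropy, which is of order $d$ under independent missingness. We will see that the model needs to pay only for fluctuations in the *size* of the pattern.

## 3 The Trade-off for Latent Variable Models

Section 3.1 describes what models can express. Section 3.2 derives the trade-off, and Section 3.3 makes the construction efficient.

### 3.1 Limits of Marginal Densities

Consider a mixture component in which $x_1$ and $x_2$ share a long block of random low-order digits. Either feature alone looks ordinary. When both are observed, real data almost always contradict the component, and it drops out of the posterior. The next theorem shows that this kind of disappearance is the only freedom gained in the limit.

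**Definition 1** (Complex). *A complex is a family $\mathcal D$ of subsets of $[d]$ that contains $\emptyset$ and is closed under taking subsets.*

**Theorem 2** (Closure). *For measurable functions $g_S:[0,1]^S\times[K]\to[0,\infty)$, $S\subseteq[d]$, the following are equivalent.*

1. *There are joint densities $q^n$ with $q^n(x_S,y)\to g_S$ in measure for every $S$.*
2. *The same holds with histograms $q^n$.*
3. *There is a random triple $(x,y,\mathcal D)$, with $\mathcal D$ a complex, such that $g_S$ is the density of $\Pr((x_S,y)\in\cdot\,,\ S\in\mathcal D)$ for every $S$.*

We use it in the following form. Call functions $w_S(x_S,y)$ *decreasing weights* if they are bounded away from zero, $\sum_yw_\emptyset(y)=1$, and $w_T(x_T,y)\le w_S(x_S,y)$ for all $x$, $y$ and $S\subseteq T$. Write $r_S=\sum_yw_S(x_S,y)$.

**Lemma 3** (Realization). *Let $w$ be decreasing weights and $q_0$ a model of finite misfit. There are models $q^n$ whose predictions converge to $w_S/r_S$ in $P$-probability and in cross entropy, with*

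$$\limsup_n\mathcal M(q^n)\le\mathcal M(q_0)-\mathbb E_P\ln r_S.$$

### 3.2 Upper and Lower Bounds

Let $\bar\eta=1-1/K$. For $0<\eta\le\bar\eta$, define

$$\ell(\eta)=\ln\frac{(K-1)(1-\eta)}{\eta},\qquad h(\eta)=\ln\frac1{1-\eta}+\eta\,\ell(\eta), \tag{2}$$

with $h(0)=0$. Then $\ell\ge0$ and $\ell(\bar\eta)=0$. Also, $h(\eta)$ is the entropy of a label with one probability equal to $1-\eta$ and the others equal.

A *profile* is a vector $(\eta_0,\dots,\eta_d)\in(0,\bar\eta]^{d+1}$. It prescribes the label noise tolerated at each pattern size. Given a profile and a predictor $f$, put $s_{-1}=1-\eta_0$, $s_k=s_{k-1}e^{-\ell(\eta_k)}$ and

$$w_S(x_S,y)=s_k+(s_{k-1}-s_k)f(y|u),\qquad k=|S|. \tag{3}$$

Weights at size $k$ lie in $[s_k,s_{k-1}]$, so they decrease whatever $f$ is.

For a law $\mu$ on $\{0,\dots,d\}$, let $\mathcal P_\mu$ be the set of data laws with $|S|\sim\mu$. With $\mu_{d+1}=0$, define

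$$\bar\mu_k=\sum_{j>k}\mu_j,\qquad \tau=\sum_{k=0}^d(\mu_k-\mu_{k+1})_+,\qquad \rho=(K-2)\sum_{k<d}\frac{\mu_k}{d-k}.$$

For unimodal $\mu$ we have $\tau=\max_k\mu_k$.

**Theorem 4** (Trade-off).

*(a) For every $P\in\mathcal P_\mu$ and every profile with $\sum_k\mu_k\ln\frac1{1-\eta_k}<\varepsilon$,*

$$B_P(\varepsilon)\le\ln K+\sum_k\bar\mu_k\,\ell(\eta_k).$$

*In particular, $B_P(\varepsilon)\le\ln K+C\,\mathrm{sd}(|S|)$, where $C$ depends only on $\varepsilon$ and $K$.*

*(b) For $\lambda>0$, let $\eta_k^*=\min\{\lambda\bar\mu_k/\mu_k,\bar\eta\}$, with $\eta_k^*=\bar\eta$ if $\mu_k=0$. Let $W=\sum_k\mu_kh(\eta_k^*)$. Then*

$$W-(\tau+K\lambda)\ln K-\rho\ \le\ \sup_{P\in\mathcal P_\mu}\inf_q\{\mathcal E(q)+\lambda\mathcal G(q)\}\ \le\ W+\lambda\ln K.$$

The lower bound holds against all joint densities. For $K=2$, its data law has uniform features independent of the pattern, and the label is the parity of $|S|$.

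From now on, *independent missingness* means that the events $\{j\notin S\}$ are mutually independent with a fixed probability $p\in(0,1)$. They may depend on the features and the label. Put $\sigma=\sqrt{p(1-p)d}$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and tail.

**Theorem 5** (Square-root law). *Fix $K$, $p$ and $\varepsilon\in(0,\ln K)$. Let $\eta_c(t)=\min\{c\,\bar\Phi(t)/\varphi(t),\bar\eta\}$. There is a unique $c>0$ with*

$$\int\varphi(t)\ln\frac1{1-\eta_c(t)}\,dt=\varepsilon.$$

*As $d\to\infty$, the supremum over data laws with independent missingness satisfies*

$$\sup_PB_P(\varepsilon)=(\beta(\varepsilon)+o(1))\,\sigma,\qquad \beta(\varepsilon)=\int\bar\Phi(t)\,\ell(\eta_c(t))\,dt\in(0,\infty).$$

*Moreover, $\beta(\varepsilon)\sim\frac13(2\ln\frac1\varepsilon)^{3/2}$ as $\varepsilon\to0$.*

**Corollary 6** (Critical weight). *Under independent missingness, let $q$ minimize $\mathcal E+\lambda\mathcal G$ up to $o(1)$. If $\lambda\sqrt d\to0$, then $\mathcal E(q)\to0$ uniformly in $P$. If $\lambda\sqrt d\to\infty$, then the worst-case value of $\mathcal E(q)$ tends to $\ln K$.*

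Generative weights of order $1/d$ are used in practice (Nalisnick et al., 2019). With such a weight, the optimum reaches the Bayes risk and loses only $o(1)$ nats per feature, although the model ignores the mechanism.

The upper bounds also apply to a real target. Quantize it into $K$ bins, and let the decoder draw from the marginal law within the chosen bin. By the chain rule, this adds $I(y;u\mid\text{bin})$ to $\mathcal E$.

### 3.3 Efficient Models with Exact Posteriors

Theorem 2 uses exponentially many digits. Polynomially many suffice for a broad class of predictors.

Divide $[0,1]$ into equal dyadic *cells*, and call a product of cells a *box*. A *branching program* is a directed acyclic graph with an internal start node, an accepting sink and a rejecting sink. Each internal node reads one feature and branches on its cell, or on the symbol $*$ if it is missing.

**Theorem 7** (Efficient realization). *Let $q_0$ be a feature density that is constant on boxes. Let $f$ be a predictor with values in $\{0,1/R,\dots,1\}$ such that each test $Rf(y|u)\ge i$ has a branching program with at most $L$ internal nodes. Define $w$ by (3), with $\eta_0=\bar\eta$. For every $\delta\in(0,1)$ there is a model $q$, using $b=O(L\log(dKR/\delta))$ further binary digits per feature, with the following properties.*

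1. *The box containing $x$ has the same law under $q$ and $q_0$. Also, $s_dq_0(x_S)\le q(x_S,y)\le2^{db}q_0(x_S)$ everywhere.*
2. *For every $S$, the identity $q(x_S,y)=q_0(x_S)w_S(x_S,y)$ holds outside a $\delta$ fraction of each box.*
3. *Its marginals can be evaluated, and its latent posteriors evaluated and sampled, in $\mathrm{poly}(d,K,R,L,\log\frac1\delta)$ operations. Calls to the program transitions and to the marginals and conditionals of $q_0$ count as operations.*

Polynomial-size ReLU networks of fixed depth, in fixed-point arithmetic, lie in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ (Vollmer, 1999). They therefore have polynomial-size branching programs (Barrington, 1989). With the exact posteriors as encoders and the exact log marginal as the auxiliary function, the conditional evidence lower bound (CELBO) of Miyaguchi et al. has zero gap.

If $f$ depends only on $|S|$, then $O(\log(dKR/\delta))$ digits suffice. This includes the worst case for binary labels.

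## 4 Consequences for Inference and Robustness

We now turn to the other two aims of DIG.

### 4.1 Black-Box Bounds

A *certifier at level $\varepsilon$* is a randomized algorithm that calls the decoder at no more than $N\ge1$ adaptively chosen values of $z$. It must accept every model with $\mathcal E(q)>\varepsilon$ with probability at most $1/3$. It may know $P$ and contain arbitrary encoders. Any Monte Carlo lower bound on conditional likelihood with valid error bars gives a certifier.

**Theorem 8** (Cost of certification).

*(a) If a certifier at level $\varepsilon$ accepts some model with probability at least $2/3$, then $N\ge\frac14e^{B_P(\varepsilon)}$.*

*(b) Suppose $\mathcal M^*=0$ and $\varepsilon<\varepsilon'$. There are $\gamma,C>0$, depending only on $\varepsilon,\varepsilon',K$, with the following property. For the class of decoders with $q(y|z)\ge\gamma$, some certifier at level $\varepsilon'$ uses $N\le e^{C(1+B_P(\varepsilon))}$ calls and always accepts one such decoder. Part (a) also holds within this class.*

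On the data laws of the lower bound in Theorem 5, the cost is therefore $e^{\Theta(\sqrt d)}$ calls. The lower bound holds even if the model is designed for easy certification and its encoders are exact. No change of evidence upper bound or variance reduction can remove it.

### 4.2 Robustness against Feature Corruption

Assume independent missingness, with $S$ also independent of $x$. Obtain $S'$ by deleting $\min\{t,|S|\}$ uniformly random elements of $S$, and put

$$\mathrm{Sens}_t(q)=\mathbb E\,\|q(\cdot|x_S)-q(\cdot|x_{S'})\|_2^2.$$

**Theorem 9** (Robustness radius). *Every model satisfies*

$$\mathrm{Sens}_t(q)\le2\tau t+12\sqrt{\tau t\,\mathcal M(q)},$$

*where $\tau=O(1/\sigma)$. Conversely, if $\mathcal M^*=0$, $d$ is large and $1\le t\le\sigma$, then some model has $\mathcal M(q)\le3\sigma/t$ and $\mathrm{Sens}_t(q)\ge\frac1{2(K+1)^2}$.*

Stability is thus guaranteed when $t\ll\sqrt d/(1+\mathcal M(q))$, and it can fail at that scale. The guarantee comes from fitting the features, which is the term that the DIG objective omits.

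## 5 Related Work

**Prediction under arbitrary mechanisms.** The closest result we know is due to Le Morvan et al. (2021). They show that almost every imputation followed by a suitable regressor is Bayes optimal under every mechanism, because the imputed point encodes the pattern. Catoire et al. (2026) discuss consistent prediction with explicit missingness indicators. These works do not require the predictor to be a conditional of one complete-data density, and they do not bound a loss in likelihood. Molenberghs et al. (2008) match the fit of a nonignorable model with an ignorable one. Their fitted mechanism may depend on the observed label, whereas prediction from (1) uses no mechanism.

**Hybrid objectives.** Interpolations between joint and conditional likelihood were studied by Bouchard & Triggs (2004), Lasserre et al. (2006) and Nalisnick et al. (2019). Theis et al. (2016) observed that a mixture of a good density and a bad one can have excellent likelihood. Fetaya et al. (2020) used mixtures to construct non-robust generative classifiers. We use this device too. To our knowledge, the closure theorem and the square-root law are new.

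**Rationalizing beliefs.** Shmaya & Yariv (2016) and Molavi (2021) show that a subjective prior can rationalize very general belief sequences. Brooks et al. (2022) study partially ordered information, and Owhadi et al. (2015) show that small perturbations can alter posteriors drastically. Theorem 9 adapts the belief-movement identity of Augenblick & Rabin (2021) to a misspecified model.

**Secret sharing.** Our constructions combine known ingredients:

- additive and polynomial sharing (Shamir, 1979; Beimel, 2011);
- the connectivity scheme of Benaloh and Rudich (see Beimel, 2011);
- dependency programs (Pudlák & Sgall, 1998);
- the simulation of negation by thresholds on a slice (Berkowitz, 1982).

We need unauthorized shares to be exactly uniform, which is more than ordinary secrecy requires.

**Black-box limits.** Geffner & Domke (2021) prove exponential difficulty for particular estimators of $\alpha$-divergence gradients. Chatterjee & Diaconis (2018) and McAllester & Stratos (2020) give exponential barriers for importance sampling and information bounds. Theorem 8 uses a similar rare-event argument. Combined with Theorem 5, it applies to every accurate model of the worst-case data.

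## 6 Conclusion

We have determined the worst-case trade-off between predictive accuracy and generative fit with incomplete features. It is controlled by the law of the number of missing features, and it also sets the limits of black-box certification and robustness.

The results concern population objectives, and do not show that gradient training finds these models. The upper bounds need continuous features or enough spare digits. Decoders that receive the mask as an input are outside (1) and escape the lower bounds. The price under a fixed floor on decoder noise remains open.

## A Proofs

### A.1 Proof of Theorem 2

Clearly 2 implies 1.

**3 implies 2.** Take cells of length $2^{-n}$. For feature $j$, split each cell into equal subcells indexed by words $(\xi_{j,T})_{T\ni j}$, with entries in $\mathbb Z/2^n\mathbb Z$.

Draw $(x,y,\mathcal D)$, and retain $y$ and the cell of each $x_j$. Independently for each nonempty $T$, draw $(\xi_{j,T})_{j\in T}$ uniformly if $T\in\mathcal D$, and uniformly subject to having sum zero otherwise. Place each feature uniformly in the indicated subcell. The resulting law $q^n$ is a histogram.

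If $S\in\mathcal D$, no constrained set $T$ is contained in $S$, so the words of $S$ are jointly uniform. If $S\notin\mathcal D$, then $\sum_{j\in S}\xi_{j,S}=0$. For nonempty $S$ this equation defines a set of Lebesgue measure $2^{-n}$. Outside that set, $q^n(x_S,y)$ equals the average of $g_S$ over the box. These averages converge to $g_S$ in $L^1$. For $S=\emptyset$ there is equality.

**1 implies 3.** By Fatou's lemma, each $g_S$ is integrable. Let $A_S^n=\{(x_S,y):q^n(x_S,y)\le g_S+1\}$. The measure of its complement tends to zero, and dominated convergence gives $q^n1_{A_S^n}\to g_S$ in $L^1$.

For $(x,y)\sim q^n$, let $\mathcal D^n$ consist of those $S$ for which $(x_T,y)\in A_T^n$ for all $T\subseteq S$. For large $n$ it always contains $\emptyset$, so it is a complex.

Fix $T\subseteq S$. The probability that $A_S^n$ holds and $A_T^n$ fails is at most the integral of $g_S+1$ over a set of vanishing measure, so it tends to zero. Hence $\Pr((x_S,y)\in\cdot\,,S\in\mathcal D^n)$ converges in total variation to the measure with density $g_S$. The triples $(x,y,\mathcal D^n)$ lie in a compact space, and any weak limit point of their laws satisfies 3. ∎

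### A.2 Proof of Lemma 3

Draw $x\sim q_0$, $y\sim w_\emptyset$ and a uniform $U\in[0,1]$ independently. Put

$$\mathcal D=\{S:U\le w_S(x_S,y)/w_\emptyset(y)\}.$$

This is a complex, and it gives $g_S=q_0(x_S)w_S(x_S,y)$. Take the histograms supplied by Theorem 2.

Fix $\gamma\in(0,1)$. Mix each histogram with weight $\gamma$ of the model $q_0(x)/K$. Then redraw the label uniformly with probability $\gamma$. The resulting models $q^{n,\gamma}$ satisfy

$$q^{n,\gamma}(y|x_S)\ge\gamma/K,\qquad q^{n,\gamma}(x_S)\ge\gamma q_0(x_S).$$

The data have densities, and $q_0(x_S)>0$ almost surely. Therefore, in $P$-probability,

$$q^{n,\gamma}(x_S)/q_0(x_S)\to(1-\gamma)r_S+\gamma\ge r_S.$$

Fatou's lemma gives $\limsup_n\mathcal M(q^{n,\gamma})\le\mathcal M(q_0)-\mathbb E_P\ln r_S$.

The predictions converge in probability to some $f_\gamma$, and their cross entropies converge by bounded convergence. Since $w$ is bounded away from zero, $\ln f_\gamma\to\ln(w_S/r_S)$ uniformly as $\gamma\to0$. A diagonal sequence proves the lemma. ∎

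### A.3 Proof of Theorem 4

**Upper bounds.** Use (3) with $f=P(y|u)$, extended arbitrarily to null inputs. For $|S|=k$,

$$r_S=(K-1)s_k+s_{k-1}=\frac{s_{k-1}}{1-\eta_k}.$$

In particular $r_\emptyset=1$, so these are decreasing weights. Since $w_S\ge s_{k-1}f$, we have $w_S/r_S\ge(1-\eta_k)f$. Also,

$$-\ln r_S\le-\ln s_{k-1}\le\ln K+\sum_{j<k}\ell(\eta_j).$$

Apply Lemma 3 with $\mathcal M(q_0)$ close to $\mathcal M^*$. For every $\delta>0$ we obtain a model with

$$\mathcal E\le\sum_k\mu_k\ln\frac1{1-\eta_k}+\delta,\qquad \mathcal G\le\ln K+\sum_k\bar\mu_k\ell(\eta_k)+\delta.$$

This proves the first claim of (a). Taking $\eta=\eta^*$ and using (2) gives the upper bound in (b). Where $\eta^*_k=0$, let $\eta_k\downarrow0$.

For the second claim of (a), let $\eta=1-e^{-\varepsilon/3}$, $A=\sqrt{3\ln K/\varepsilon}$ and $k_0=\mathbb E|S|-A\,\mathrm{sd}(|S|)$. Set $\eta_k=\eta$ for $k\ge k_0$, and $\eta_k=\bar\eta$ otherwise. By Chebyshev's inequality, the error sum is at most $2\varepsilon/3$. Moreover,

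$$\sum_{k\ge k_0}\bar\mu_k\le\mathbb E(|S|-k_0)_+\le(A+1)\,\mathrm{sd}(|S|).$$

So $C=(A+1)\ell(\eta)$ suffices.

**The hard data law.** We may assume $K\lambda<1$, since otherwise the lower bound is at most zero.

Let $x$ be uniform on the cube. Independently, let $S_0\subset\dots\subset S_d$ be a uniformly random maximal chain, and let $S=S_k$ with $k\sim\mu$. Identify labels with residues modulo $K$. Choose $\kappa_1,\dots,\kappa_d\in\{1,\dots,K-1\}$, and put

$$y=y(S)=\sum_{j\in S}\kappa_j.$$

Here $\mathcal M^*=0$.

Fix a joint density $q$ with finite objective. We may assume that $q$ is bounded below. Indeed, mixing with weight $\gamma$ of the uniform density increases $\mathcal G$ by at most $-\ln(1-\gamma)$. The new log loss is at most $\max\{-\ln q(y|x_S),\ln K\}$, so $\mathcal E$ converges as $\gamma\to0$. All logarithms below are then integrable.

**One step along the chain.** Put $M_k=-\mathbb E\ln q(x_{S_k})$, so that $M_0=0$. Integrating out the newest feature and applying Jensen's inequality gives $M_k\ge M_{k-1}$, and also

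$$\mathbb E\ln q(x_{S_k},y(S_k))\le\mathbb E\ln q(x_{S_{k-1}},y(S_k)).$$

Equivalently,

$$M_k-M_{k-1}\ge\mathbb E\ln\frac{q(y(S_k)|x_{S_k})}{q(y(S_k)|x_{S_{k-1}})}. \tag{4}$$

Summation by parts gives $\mathcal G(q)=\sum_{k\ge1}\bar\mu_{k-1}(M_k-M_{k-1})$.

**Choice of multipliers.** Let $e_k=\mu_k\eta_k^*=\min\{\lambda\bar\mu_k,\bar\eta\mu_k\}$. Let $\theta_k=\min\{1,\mu_{k+1}/\mu_k\}$, with $\theta_k=1$ if $\mu_k=0$. Put $v_0=0$ and $v_{k+1}=\theta_ke_k$, so that $v_{d+1}=0$. For $1\le k\le d$,

$$v_k\le\min\{\lambda\bar\mu_{k-1},\bar\eta\mu_k\}\le e_k+\lambda\mu_k. \tag{5}$$

Thus $\lambda\mathcal G\ge\sum_{k\ge1}v_k(M_k-M_{k-1})$.

For $S\ne[d]$, let $n_i(S)$ be the fraction of indices $j\notin S$ with $\kappa_j=i$. Applying (4) and collecting terms, we find that $\mathcal E+\lambda\mathcal G$ is at least

$$\sum_k\mathbb E\Big[-(\mu_k-v_k)\ln q(y(S_k)|x_{S_k})-v_{k+1}\sum_{i=1}^{K-1}n_i(S_k)\ln q(y(S_k)+i\,|\,x_{S_k})\Big].$$

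For $a,b\ge0$, define

$$H(a,b)=a\ln\frac{a+b}a+b\ln\frac{(K-1)(a+b)}b,$$

extended by continuity. By Gibbs' inequality, the $k$-th bracket is at least

$$H(\mu_k-v_k,v_{k+1})-v_{k+1}\,\mathrm{KL}(n(S_k)\,\|\,\mathrm{Unif}[K-1]).$$

**Error terms.** If the $\kappa_j$ are independent and uniform, the last divergence has mean at most $(K-2)/(d-k)$, because $\mathrm{KL}\le\chi^2$. Since $v_{k+1}\le\mu_k$, some choice of $\kappa$ makes the expected total of these terms at most $\rho$. This choice does not depend on $q$.

The function $H$ is homogeneous of degree one and nondecreasing in each argument. Also, $H(\mu_k-e_k,e_k)=\mu_kh(\eta^*_k)\le\mu_k\ln K$. From (5) and $\mu_k-e_k\ge\mu_k/K$, we get $\mu_k-v_k\ge(1-K\lambda)(\mu_k-e_k)$. Hence

$$H(\mu_k-v_k,v_{k+1})\ge\min\{1-K\lambda,\theta_k\}\,\mu_kh(\eta_k^*)\ge\mu_kh(\eta_k^*)-(K\lambda+1-\theta_k)\mu_k\ln K.$$

Sum over $k$ and use $\sum_k(1-\theta_k)\mu_k=\tau$. ∎

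### A.4 Proof of Theorem 5

Write $a(c)$ for the integral that is set equal to $\varepsilon$, and $b(c)$ for the integral defining $\beta$. The ratio $\bar\Phi/\varphi$ decreases from $\infty$ to $0$ and is asymptotic to $1/t$ at $+\infty$. It follows that $a$ increases continuously and strictly from $0$ to $\ln K$. Likewise, $b$ is finite, positive and continuous.

Let $\mu$ be binomial with parameters $d$ and $1-p$, and put $t_k=(k-(1-p)d)/\sigma$.

**Upper bound.** Take $c'<c$ and $\eta_k=\max\{\eta_{c'}(t_k),\xi\}$. For small fixed $\xi>0$, the central limit theorem shows that this profile eventually satisfies the condition of Theorem 4(a).

The values $\ell(\eta_k)$ are bounded, and vanish when $t_k$ is below a fixed constant. Also, $\bar\mu_k\le t_k^{-2}$ for $t_k>0$. Dominated convergence gives

$$\frac1\sigma\sum_k\bar\mu_k\ell(\eta_k)\to\int\bar\Phi\,\ell(\max\{\eta_{c'},\xi\})\,dt\le b(c').$$

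Now let $c'\uparrow c$.

**Lower bound.** Take $\lambda=c/\sigma$, so that $\lambda,\tau,\rho\to0$. The local limit theorem, Fatou's lemma and (2) give

$$\liminf W\ge\int\varphi\,h(\eta_c)\,dt=a(c)+c\,b(c).$$

The data law of A.3 has independent missingness. Under it, every model satisfies

$$\mathcal E+c\,\mathcal G/\sigma\ge\varepsilon+c\,b(c)-o(1).$$

So $\mathcal E\le\varepsilon$ forces $\mathcal G\ge(b(c)-o(1))\sigma$.

**Small $\varepsilon$.** As $c\to0$, we have $\eta_c<\bar\eta$ exactly on an interval $(-T,\infty)$, with $T^2=2\ln(1/c)+O(1)$. On $(-T,0]$ we have $\ell(\eta_c(t))=(T^2-t^2)/2+O(1)$. The range $t>0$ contributes $O(T^2)$ to $b(c)$. Thus $b(c)=T^3/3+O(T^2)$. Finally, $a(c)=\Theta(cT)$, so $T^2\sim2\ln(1/\varepsilon)$. ∎

### A.5 Proof of Corollary 6

The optimal value is at most $\varepsilon+\lambda B_P(\varepsilon)$ for every $\varepsilon$. Theorem 5 then gives the first claim.

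The optimal value is also at most $\ln K$, by using a nearly optimal feature density with a uniform label. Hence $\mathcal E(q)\le\ln K+o(1)$. If $\lambda\sigma\to\infty$, then also $\mathcal G(q)=o(\sigma)$. For each $\varepsilon<\ln K$, Theorem 5 supplies data laws on which this forces $\mathcal E(q)>\varepsilon$ for large $d$. ∎

### A.6 Proof of Theorem 7

Let $\mathbb F$ be the smallest field of characteristic two with more than $dKR/\delta$ elements. Fix distinct nonzero $\alpha_1,\dots,\alpha_d\in\mathbb F$.

**Claim.** Given a branching program, an integer $k\in[d]$ and cells $c_1,\dots,c_d$, one can assign a word in $\mathbb F^{2L}$ to each feature with two properties.

- Word $j$ is a linear function of a uniform seed, with coefficients depending on the cells only through $c_j$.
- The words of $S$ are jointly uniform if $|S|<k$, or if $|S|=k$ and the program accepts $(S,c_S)$. Otherwise they lie in a proper linear subspace.

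*Construction.* Give each node $v$ an independent uniform value $\pi_v\in\mathbb F$, except that the start node and the rejecting sink get zero. For an internal node $v$ and a symbol $a$, put $e_v(a)=\pi_v-\pi_{\mathrm{next}(v,a)}$.

For each internal $v$, draw polynomials $A_v,B_v$ of degree less than $k$. Their coefficients are independent and uniform, except that $A_v(0)=e_v(*)$. If $v$ reads feature $j$, assign

$$\big(e_v(c_j)+B_v(0),\ B_v(\alpha_j)\big)\ \text{ to } j,\qquad \big(A_v(\alpha_i),\ B_v(\alpha_i)\big)\ \text{ to each } i\ne j.$$

Pad with uniform symbols if there are fewer than $L$ internal nodes.

*Sizes other than $k$.* Suppose $|S|<k$. Given $\pi$, the values of $A_v$ and $B_v$ at the points of $S$, together with $B_v(0)$, are independent and uniform. So the words are uniform. If $|S|>k$, the values of any one $B_v$ satisfy a nontrivial linear equation.

*Size $k$.* Let $a_j=c_j$ for $j\in S$, and $a_j=*$ otherwise. Consider a node $v$ that reads $j$.

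- If $j\notin S$, interpolating $A_v$ recovers $e_v(*)$.
- If $j\in S$, interpolating $B_v$ and subtracting $B_v(0)$ recovers $e_v(c_j)$.

In either case, given $\pi$, the $2k$ symbols for $v$ are uniform subject to one fixed nonzero linear form being equal to $e_v(a_j)$. They are conditionally independent across nodes. It therefore suffices to study the vector of recovered values $e_v(a_j)$.

The edges selected by $a$ form two trees, rooted at the sinks. If the program rejects, the recovered values along the computation path sum to zero. This is a nontrivial linear equation in the words.

If the program accepts, each tree contains a node whose value is fixed at zero. The linear map from the free node values to the recovered values is then injective. Both spaces have dimension equal to the number of internal nodes. So the recovered values are uniform, and hence so are the words. This proves the claim.

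**The model.** Use the following components.

- For each $(k,y,i)\in[d]\times[K]\times[R]$, take a component with label $y$ and mass $(s_{k-1}-s_k)/R$. It uses the claim for $k$ and the test $Rf(y|u)\ge i$.
- For each $y$, take a component with label $y$, mass $s_d$ and uniform words.

The total mass is $Ks_0=1$. The latent variable consists of a cell vector drawn from $q_0$, an independent component, and its seed. Given these, feature $j$ is uniform in the subcell of $c_j$ indexed by its word. This has the form (1), with $b=2L\log_2|\mathbb F|$, and property 1 follows.

Fix $S$ and a box. At most $dKR$ components have nonuniform words on $S$, and each is supported on at most a $1/|\mathbb F|$ fraction of the box. Outside their union, only the uniform components contribute. For $|S|=k\ge1$, their mass at label $y$ is

$$s_d+\sum_{k'>k}(s_{k'-1}-s_{k'})+(s_{k-1}-s_k)f(y|u)=w_S(x_S,y).$$

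For $S=\emptyset$, the mass is $s_0=1/K=w_\emptyset(y)$. This proves property 2.

For each component, Gaussian elimination gives the probability of the observed words and the affine space of seeds consistent with them. Neither depends on the unobserved cells. The posterior therefore draws those cells from the conditional of $q_0$. It draws a component in proportion to its mass times that probability, restricted to the given label if there is one. It then draws a uniform consistent seed. The same probabilities give the marginals, which proves property 3.

If $f$ depends only on $|S|$, each component needs uniform words exactly up to a given size. One random polynomial achieves this, with one field element per feature. ∎

### A.7 Proof of Theorem 8

**(a)** Let $q$ be accepted with probability at least $2/3$. Divide the latent interval into $4N$ equal parts. When the certifier runs on $q$, some part is queried with probability at most $1/4$.

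Take any model $q_0$ of finite misfit. On that part, replace the decoder by a rescaled copy of the decoder of $q_0$, with a uniform label. This preserves any floor $\gamma\le1/K$. The new model $q'$ is accepted with probability at least $2/3-1/4>1/3$, so $\mathcal E(q')\le\varepsilon$.

Since $q'(x_S)\ge q_0(x_S)/(4N)$,

$$B_P(\varepsilon)\le\mathcal G(q')\le\mathcal G(q_0)+\ln(4N).$$

Take the infimum over $q_0$.

**(b)** Write $B=B_P(\varepsilon)$, and choose a model with $\mathcal E\le\varepsilon$ and $\mathcal M\le B+1$. Redraw its label uniformly with probability $K\gamma$. For $\gamma$ small enough, the result $q^*$ has $\mathcal E(q^*)\le(\varepsilon+\varepsilon')/2$.

The certifier draws $N$ uniform values of $z$ and accepts if the decoder agrees with that of $q^*$ at all of them. Suppose it accepts $q$ with probability above $1/3$. Then the decoders differ on a set of measure at most $2/N$, so $\|q-q^*\|_1\le4/N$.

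Fix $0<\xi<\gamma$, and take $N=\lceil4\xi^{-2}e^{(B+2)/\xi}\rceil$. We have

$$\mathbb E\ln_+\frac{P(x_S|S)}{q^*(x_S)}\le\mathcal M(q^*)+1\le B+2.$$

Two applications of Markov's inequality show that, outside an event of probability $2\xi$,

$$\sum_y|q(x_S,y)-q^*(x_S,y)|\le\frac{4P(x_S|S)}{N\xi}\le\xi\,q^*(x_S).$$

Both models predict every label with probability at least $\gamma$. Therefore

$$\mathcal E(q)\le\mathcal E(q^*)+\ln\frac{1+\xi}{1-\xi/\gamma}+2\xi\ln\frac1\gamma.$$

This is at most $\varepsilon'$ for some $\xi$ depending only on $\varepsilon,\varepsilon',K$. ∎

### A.8 Proof of Theorem 9

**Upper bound.** Use a uniform maximal chain independent of $x$, with $S_k=\emptyset$ for $k<0$. Put $f_k=q(\cdot|x_{S_k})$ and $F_k=\mathbb E\|f_k\|_2^2$. Let $M_k$ be the mean Kullback–Leibler divergence of the data marginal from the model marginal on $S_k$. It is nondecreasing in $k$, and $\mathcal M(q)=\sum_k\mu_kM_k$.

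Suppose $M_k<\infty$. Let $\Delta_k=f_k-f_{k-t}$ and $\zeta=\langle f_{k-t},\Delta_k\rangle$, so that $|\zeta|\le\min\{1,\|\Delta_k\|_2\}$. Under the model, $\zeta$ has mean zero given the chain and $x_{S_{k-t}}$. The chain rule and the Donsker–Varadhan inequality give

$$M_k-M_{k-t}\ge\mathbb E\ln(1-\zeta/4)\ge-\tfrac14\mathbb E\zeta-\tfrac1{16}\mathbb E\|\Delta_k\|_2^2.$$

Since $\mathbb E\|\Delta_k\|_2^2=F_k-F_{k-t}-2\mathbb E\zeta$, it follows that

$$\mathbb E\|\Delta_k\|_2^2\le2(F_k-F_{k-t})+16(M_k-M_{k-t}).$$

Fix $A>0$, and sum over the $k\ge0$ with $M_k\le A$. The right side telescopes to at most $t(2+16A)$. The remaining sizes have total probability at most $\mathcal M(q)/A$. Using $\mu_k\le\tau$ and $\|\Delta_k\|_2^2\le2$, we obtain

$$\mathrm{Sens}_t(q)\le\tau t(2+16A)+2\mathcal M(q)/A.$$

Optimizing over $A$ proves the bound.

**Converse.** Let $k_0=\lfloor(1-p)d\rfloor$ and $i(k)=\lceil(k-k_0)_+/t\rceil$. Let $g_i$ be the label law proportional to $(2,1,\dots,1)$ for even $i$. For odd $i$, exchange its first two entries. The weights

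$$w_S(y)=2^{-i(|S|)}g_{i(|S|)}(y)$$

are decreasing, and

$$-\mathbb E\ln r_S\le\Big(1+\frac{\sigma+1}t\Big)\ln2<\frac{3\sigma}t.$$

When $|S|>k_0$, the deletion lowers $i$ by one. This changes $w_S/r_S$ by squared distance $2/(K+1)^2$. The event $|S|>k_0$ has probability tending to $1/2$. Every pattern has positive probability, so Lemma 3 gives convergence of the predictions at both $S$ and $S'$. It therefore supplies the required model. ∎
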